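\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{One Identity for the Proximal Mapping\\ of the 1-path-norm of Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Latorre, Rolland, Hallak and Cevher
that their algorithm computes the proximal mapping of the 1-path-norm of a
shallow network, for any number of outputs. The proof uses one quadratic
identity twice: first to put an optimal solution in closed form, and then to
compare the closed-form candidates with each other. It covers every input and
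every regularization strength, including the singular case in which the closed
formula is undefined. We also observe that the algorithm can be run in linear
time once its input is sorted.
\end{abstract}

\section{Introduction}
Robustness and sparsity are two common goals in the training of neural
networks, and the \emph{1-path-norm} \citep{NTS15} is a regularizer aimed at
both. It is neither smooth nor convex, so each step of a proximal-gradient
method calls for a global solution of a nonconvex problem.

The main theorem of \citet[Theorem~4]{LRHC20} states that, for shallow
networks, an explicit and fast algorithm finds such a solution. The algorithm
attaches a candidate to each pair of support sizes and searches along the
boundary of the set of feasible pairs. The original proof bounds the support
sizes by second-order optimality conditions and a Hessian eigenvalue. It then
proves two monotonicity properties, one for the objective and one for
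feasibility, by separate and lengthy expansions of the formula for the
candidates. A case analysis of the search completes the argument.

This raises a question: \emph{is there a common reason for these properties
that does not depend on the formula?} We show that there is. Our contributions
are as follows.

\textbf{One identity. }Equation \eqref{eq:identity} gives the cost of lowering
the outgoing weights of a neuron and raising its incoming weights in response.
One such move proves the sparsity bound (Lemma~\ref{lem:sparse}). A second
proves both monotonicity properties at once (Lemma~\ref{lem:mono}). The theorem
follows in a few lines, and its proof uses no result from earlier work.

\textbf{The singular case. }The original sparsity bound allows the product of
the support sizes to equal $\lambda^{-2}$, where $\lambda$ is the
regularization strength. The formula for the candidates divides by zero there.
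Lemma~\ref{lem:sparse} shows, at no extra cost, that these pairs can be
skipped.

\textbf{Complexity. }With $m$ inputs, $p$ outputs and sorted data, the cost per
neuron can be lowered from $\mathcal{O}(\min(m,p)(m+p))$ to $\mathcal{O}(m+p)$.

\section{Problem Setup}
\label{sec:setup}
A shallow network is a map $u\mapsto V^T\sigma(Wu)$ with $V\in\R^{n\times p}$
and $W\in\R^{n\times m}$. In terms of the rows $V_i$ and $W_i$, its 1-path-norm
is
\[
g(V,W)=\sum_{i,j,k}|W_{ij}V_{ik}|=\sum_{i=1}^n\|V_i\|_1\|W_i\|_1 .
\]
Given $\lambda>0$, $X\in\R^{n\times p}$ and $Y\in\R^{n\times m}$, the proximal
mapping of $\lambda g$ at $(X,Y)$ is the solution set of
\begin{equation}
\label{eq:prox}
\min_{V,W}\ \tfrac12\|V-X\|_F^2+\tfrac12\|W-Y\|_F^2+\lambda g(V,W).
\end{equation}

We begin with the same reduction as \citet{LRHC20}. The objective is a sum of
independent terms, one for each $i$. The regularizer depends only on absolute
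values, and for fixed absolute values the squared distances are smallest when
the signs agree with those of $(X,Y)$. Put $x=|X_i|$ and $y=|Y_i|$, and write
$\Sigma u$ for the sum of the entries of a vector $u$. It therefore suffices to
solve
\begin{equation}
\label{eq:row}
\min_{v\in\R^p_+,\ w\in\R^m_+}\
h(v,w)\equiv\tfrac12\|v-x\|_2^2+\tfrac12\|w-y\|_2^2
+\lambda(\Sigma v)(\Sigma w)
\end{equation}
and then restore the signs. As in the original theorem, the data are sorted:
\[
x_1\ge\dots\ge x_p\ge0,\qquad y_1\ge\dots\ge y_m\ge0 .
\]
Below, a \emph{pair} is an element $(s,t)$ of
$\{0,\dots,p\}\times\{0,\dots,m\}$, and $\one_t$ is a vector whose first $t$
entries are one and whose other entries are zero.

\section{Computing the Proximal Mapping}
Call a point $(v,w)\in\R^p\times\R^m$ \emph{$(s,t)$-stationary} if
\begin{equation}
\label{eq:stat}
v_k=x_k-\lambda\Sigma w\quad(k\le s),\qquad
w_j=y_j-\lambda\Sigma v\quad(j\le t),
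\end{equation}
and all its other entries are zero. Equations \eqref{eq:stat} say that the
partial derivatives of $h$ in $v_1,\dots,v_s$ and $w_1,\dots,w_t$ vanish.
Summing them gives a system for $A=\Sigma v$ and $B=\Sigma w$:
\begin{equation}
\label{eq:sums}
A+\lambda sB=\sum_{k\le s}x_k,\qquad \lambda tA+B=\sum_{j\le t}y_j .
\end{equation}
Conversely, a solution of \eqref{eq:sums} yields an $(s,t)$-stationary point
through $v_k=x_k-\lambda B$ and $w_j=y_j-\lambda A$. The determinant of
\eqref{eq:sums} is $1-\lambda^2st$, which justifies the following definition.

\begin{definition}[Candidates and feasibility]
If $\lambda^2st<1$, the \emph{candidate} $z^{(s,t)}$ is the unique
$(s,t)$-stationary point. The pair $(s,t)$ is \emph{feasible} if
$\lambda^2st<1$ and $z^{(s,t)}\ge0$.
\end{definition}

These are the candidates of \citet[Lemma~7]{LRHC20}, whose formula is
Cramer's rule for \eqref{eq:sums}. The pairs $(s,0)$ and $(0,t)$ are always
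feasible, because their candidates are truncations of $(x,0)$ and $(0,y)$.

\paragraph{The identity.}
Let $(v,w)$ be $(s,t)$-stationary, let $d\in\R^p$ vanish beyond its first $s$
entries, and put $D=\Sigma d$. Then
\begin{equation}
\label{eq:identity}
\boxed{\ h(v-d,\ w+\lambda D\one_t)-h(v,w)
=\tfrac12\left(\|d\|_2^2-\lambda^2tD^2\right).\ }
\end{equation}
Indeed, expand the quadratic $h$ at $(v,w)$. The linear term vanishes by
\eqref{eq:stat}, and the quadratic term is
$\frac12\|d\|_2^2+\frac12t(\lambda D)^2-\lambda D\cdot t\lambda D$.

\medskip
Our first use of \eqref{eq:identity} shrinks a support that is too large.

\begin{lemma}[Sparsity bound]
\label{lem:sparse}
There is a feasible pair $(s,t)$ such that $z^{(s,t)}$ solves \eqref{eq:row}.
\end{lemma}
\begin{proof}
On the nonnegative orthant $h$ is continuous and coercive, so it has
minimizers. Let $(v,w)$ be one with the fewest nonzero entries. Minimizing in
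one coordinate at a time gives
\begin{equation}
\label{eq:threshold}
v_k=\max\{0,\,x_k-\lambda\Sigma w\},\qquad
w_j=\max\{0,\,y_j-\lambda\Sigma v\}.
\end{equation}
Hence $v$ and $w$ are sorted, and $(v,w)$ is $(s,t)$-stationary, where $s$ and
$t$ count the positive entries of $v$ and $w$. It remains to show that
$\lambda^2st<1$.

Suppose not, and take $d=v_s\one_s$ in \eqref{eq:identity}. The new point is
nonnegative. It has fewer nonzero entries, since $v_s$ becomes zero and no zero
entry moves. The change in $h$ is $\frac12sv_s^2(1-\lambda^2st)\le0$, which
contradicts the choice of $(v,w)$.
\end{proof}

Our second use rests on the fact that neighboring candidates differ by a move
of the same form.

\begin{lemma}[Monotonicity]
\label{lem:mono}
If $(s,t)$ is feasible, then every pair $(s',t')$ with $s'\le s$ and $t'\le t$
is feasible and satisfies $h(z^{(s',t')})\ge h(z^{(s,t)})$.
\end{lemma}
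\begin{proof}
By induction and the symmetry between $(v,x)$ and $(w,y)$, we may assume
$(s',t')=(s-1,t)$. Since $\lambda^2s't\le\lambda^2st<1$, both candidates exist.
Write $(v,w)=z^{(s,t)}$, $(v',w')=z^{(s-1,t)}$, $d=v-v'$ and $D=\Sigma d$.
Subtracting the equations \eqref{eq:stat} of the two points, first for $w$ and
then for $v$, gives
\[
w'=w+\lambda D\one_t,\qquad d_k=\lambda^2tD\quad(k<s).
\]
Thus \eqref{eq:identity} applies. By Cauchy--Schwarz,
$\lambda^2tD^2\le\lambda^2st\|d\|_2^2\le\|d\|_2^2$, so $h(v',w')\ge h(v,w)$.

For feasibility, note that
\[
0\le v_s=d_s=D-(s-1)\lambda^2tD=\lambda^2tD+(1-\lambda^2st)D .
\]
As $1-\lambda^2st>0$, this forces $D\ge0$ and $\lambda^2tD\le v_s$. Therefore
$w'\ge w\ge0$, and $v'_k\ge v_k-v_s=x_k-x_s\ge0$ for all $k<s$.
\end{proof}

\section{Multi-Output}
Algorithm~\ref{alg:prox} is Algorithm~3 of \citet{LRHC20} with its subroutine,
their Algorithm~5, written inline.\footnote{The original stores the direction
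of the previous step in a Boolean variable. It also has a loop guard $t\ge0$,
which never fails because every $(s,0)$ is feasible. We read the misprint
$h_\lambda(v,v)$ in their Algorithm~3 as $h_\lambda(v,w)$.}
It walks through the grid of pairs, stepping right from a feasible pair and
down from an infeasible one.

\begin{algorithm}[ht]
\caption{Multi-output proximal mapping \citep{LRHC20}}
\label{alg:prox}
\textbf{Input:} rows $X_i\in\R^p$ and $Y_i\in\R^m$ with $x=|X_i|$ and $y=|Y_i|$
nonincreasing, and $\lambda>0$.
\begin{algorithmic}[1]
\State $(s,t)\gets(0,m)$, $S\gets\emptyset$
\While{$s\le p$}
  \If{$(s,t)$ is feasible}
    \State $s\gets s+1$ \Comment{step right}
  \Else
    \State \textbf{if} the previous step was to the right \textbf{then}
           add $(s-1,t)$ to $S$
    \State $t\gets t-1$ \Comment{step down}
  \EndIf
\EndWhile
\State add $(p,t)$ to $S$
\State $(v^*,w^*)\gets$ a minimizer of $h$ over $\{z^{(s,t)}:(s,t)\in S\}$
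\State \Return $(\sign(X_i)\circ v^*,\ \sign(Y_i)\circ w^*)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Multi-output prox computation]
\label{thm:main}
Let $\lambda>0$, and let the rows of $X$ and $Y$ be sorted by nonincreasing
magnitude. If Algorithm~\ref{alg:prox} returns $(V_i^*,W_i^*)$ on input
$(X_i,Y_i,\lambda)$ for $i=1,\dots,n$, then $(V^*,W^*)$ is a global solution of
\eqref{eq:prox}.
\end{theorem}
\begin{proof}
The walk never steps down from a pair $(s,0)$, so it ends after $p+1$ right
steps and at most $m$ down steps. For each maximal run of right steps, $S$
records the pair from which the last step of the run was taken. In particular,
all pairs in $S$ are feasible.

Let $(a,b)$ be any feasible pair. By Lemma~\ref{lem:mono}, the walk cannot step
down from any of $(0,b),\dots,(a,b)$. Since it starts at $(0,m)$, it leaves
column $a$ at some height $t\ge b$. The run containing that step contributes a
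pair $(s,t)\in S$ with $s\ge a$. By Lemma~\ref{lem:mono} again,
$h(z^{(s,t)})\le h(z^{(a,b)})$.

Taking $(a,b)$ from Lemma~\ref{lem:sparse} shows that $(v^*,w^*)$ solves
\eqref{eq:row}. By \eqref{eq:threshold} it vanishes wherever $(x,y)$ does, so
the value of $\sign(0)$ is immaterial. The reduction of
Section~\ref{sec:setup} completes the proof.
\end{proof}

\paragraph{Time complexity of Algorithm~\ref{alg:prox}}
Compute the partial sums of $x_k$, $x_k^2$, $y_j$ and $y_j^2$ once. The
solution $(A,B)$ of \eqref{eq:sums} then costs $\mathcal{O}(1)$ arithmetic
operations. So does a feasibility test: as the data are sorted, it reduces to
$\lambda^2st<1$, $x_s\ge\lambda B$ (if $s\ge1$) and $y_t\ge\lambda A$ (if
$t\ge1$). The same holds for the objective value, since \eqref{eq:stat} gives
\[
h(z^{(s,t)})=\tfrac12\lambda^2(sB^2+tA^2)+\lambda AB
+\tfrac12\sum_{k>s}x_k^2+\tfrac12\sum_{j>t}y_j^2 .
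\]
The walk has at most $m+p+1$ steps, and only the winning candidate has to be
written out. The total is $\mathcal{O}(m+p)$ operations per neuron, plus
$\mathcal{O}(m\log m+p\log p)$ if the data must first be sorted.

\begin{remark}[By-products]
The same arguments give two further statements of \citet{LRHC20}. First, the
support sizes of \emph{every} solution of \eqref{eq:row} satisfy
$st\le\lambda^{-2}$, since otherwise the move in Lemma~\ref{lem:sparse} would
strictly decrease $h$. Second, $S$ is their \emph{maximal feasibility
boundary}, the set of coordinatewise maximal feasible pairs. Indeed, every
feasible pair lies below a member of $S$, and the members of $S$ are
incomparable because $s$ rises and $t$ falls from one run to the next.
\end{remark}

\section{Single-Output}
The case $p=1$ needs no separate analysis. By Lemma~\ref{lem:mono}, the values
of $t$ for which $(1,t)$ is feasible form an interval $\{0,\dots,t^*\}$, so
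bisection finds $t^*$. Every feasible pair lies below $(1,t^*)$ or $(0,m)$. By
the two lemmas, the better of $z^{(1,t^*)}$ and $z^{(0,m)}=(0,y)$ solves
\eqref{eq:row}.

This recovers the single-output result of \citet[Theorem~3]{LRHC20} in a
corrected form. Their Algorithm~2, as printed, omits the final comparison, and
that comparison is needed. For $x=1$, $y=(1,1)$ and $\lambda=3/4$, it returns
$v=4/7$ and $w=(4/7,0)$, with $h=13/14$, whereas $h(0,y)=1/2$. Their
multi-output algorithm is unaffected, as Theorem~\ref{thm:main} shows.

\section{Related Work}
The closest work is \citet{LRHC20}, which contains the only earlier proof of
Theorem~\ref{thm:main} known to us. The algorithm, the reduction to
\eqref{eq:row}, the conditions \eqref{eq:threshold}, and the plan of combining
a sparsity bound with monotonicity are all due to those authors. What we add is
the derivation from \eqref{eq:identity}. Lemma~\ref{lem:sparse} replaces their
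Lemmas~7 and~8. Lemma~\ref{lem:mono} replaces their Lemmas~9 and~10, which are
the two long computations of their Appendix~D. The second paragraph of the
proof of Theorem~\ref{thm:main} replaces their case analysis of the walk.

The general devices we use are classical. Choosing a minimizer with as many
active constraints as possible, so that it solves a nonsingular linear system,
is standard in quadratic programming; see, e.g., \citet{Vav90}. Moving some
variables while the others adjust to remain stationary is the basic step of
active-set methods \citep{GW15}, and the right side of \eqref{eq:identity} is
the corresponding Schur complement form. The walk is a saddleback search
\citep{Gri81}. Sorting and thresholding with partial sums is familiar from
projection onto the $\ell_1$-ball \citep{DSSC08}.

Later work on path-norm regularization treats other problems.
\citet{LBRHC23} develop a proximal-gradient framework for deep networks.
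\citet{YZSPLN22} penalize products of $\ell_2$-norms and constrain one factor
to the unit sphere. \citet{Bis24} simplifies the 1-path-norm itself through
weight normalization.

\section{Future Work: Deeper Networks}
Identity \eqref{eq:identity} relies on $h$ being quadratic. With three or more
weight layers, the path-norm has higher degree and no longer splits over
neurons. Our argument does not cover that case, and we do not know whether a
similar move can control the supports of the solutions there.

\end{document}
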